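# A Short Proof and a Correction of the Fisher Information Error Bound for Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schacht et al. (2025) justify the optimal design of preference queries by an error bound: the mean squared error matrix of the regularized maximum likelihood estimator is at most $(1-r)^{-4}$ times the inverse regularized Fisher information, where $r$ is a consistency radius. We show that this statement is false as printed, and we prove two corrected versions in a few lines each. The first keeps the constant $(1-r)^{-4}$ and adds a one-sided Hessian bound, weaker than the self-concordance that the original proof takes for granted. The second keeps exactly the original assumptions and has constant $1+2r\sqrt d+r^2$ in dimension $d$. Our counterexample shows that this constant is optimal up to an absolute factor.

## 1 Introduction

**Preference Learning & Experimental Design.** A generative model can be personalized by asking a user to choose among outputs and fitting a reward to the answers. The ED-PBRL method of Schacht et al. (2025) selects these queries so as to make the Fisher information large.

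**The Error Bound.** The statistical basis of the method is their Theorem 4.1, stated formally as their Theorem B.1. Under two assumptions, recalled in Sec. 3.3, it asserts that

$$
\mathbb E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\top\big]\preceq(1-r)^{-4}\,I_\lambda(\theta^*)^{-1}. \tag{1}
$$

**The Existing Proof.** Their argument expands the score, compares Hessians by self-concordance, and inverts a random matrix. Three of its steps are invalid.

1. It applies the mean value theorem to a vector-valued map with a single intermediate point.
2. It treats log-sum-exp as standard self-concordant. For $\ell(t)=\log(e^t+e^{-t})$, however, $|\ell'''|/(\ell'')^{3/2}=2|\sinh t|$ is unbounded.
3. It passes from $A\preceq B$ to $Auu^\top A\preceq Buu^\top B$, which would force $Au$ to be parallel to $Bu$.

Integrating the Hessian repairs the first step, but not the other two. This leaves a question:

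> *Which form of (1) is true, and how little is needed to prove it?*

**Contributions.**

- We prove (1), with its constant, under an upper bound on the Hessian (Theorem 1(a)), and give checkable sufficient conditions (Corollary 2). The proof uses no third derivatives, no concentration inequality and no inverse of a random matrix.
- Under the two original assumptions alone, we prove the bound with constant $1+2r\sqrt d+r^2$ (Theorem 1(b)).
- We show that those two assumptions imply no dimension-free constant (Theorem 3). **Thus (1) cannot be proved as printed: either a hypothesis or the constant has to change.**
- We give short proofs, at full strength, of the other two theorems in the main text of that paper (Sec. 5).

## 2 Related Work

**Self-Concordance.** Standard self-concordance is due to Nesterov and Nemirovskii (1994). Bach (2010) introduced a modified notion that the logistic loss does satisfy, and Ostrovskii and Bach (2021) developed finite-sample theory for both notions. None of this theory enters our proofs.

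**Expansions of the Likelihood Estimator.** The closest arguments are those of Li et al. (2017) and Jun et al. (2021). They split the error in a fixed direction into a term linear in the score and a Hessian remainder, and obtain high-probability bounds. Lee and Oh (2026) prove bounds of this kind for the regularized multinomial logit model. Spokoiny (2024) derives risk bounds from such expansions under third-order smoothness.

Theorem 1(a) borrows this splitting, and bounds the remainder by Cauchy–Schwarz as Jun et al. do. The simplification is that, given the consistency radius, the two Hessians need not be close: convexity and a crude upper bound suffice. Theorem 1(b) starts from the usual basic inequality for a ridge-penalized convex loss. The second-moment computation (5) is the one in Schacht et al. (2025).

**Bias in High Dimension.** Logistic estimators are known to be biased in high dimension (Sur and Candès, 2019). Our counterexample also works through bias. It imitates the familiar bias of an estimator constrained to be nonnegative. We know of no earlier correction of (1).

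## 3 Problem Setting

We write $\|u\|_A^2=u^\top Au$ for $A\succeq0$, and $\mathrm{Id}$ for the identity matrix.

### 3.1 Preference Feedback

Query $i\in\{1,\dots,n\}$ offers $K$ options with features $x_{i1},\dots,x_{iK}\in\mathbb R^d$. Under parameter $\theta$, option $q$ is chosen with probability

$$
p_{iq}(\theta)=\frac{\exp(\theta^\top x_{iq})}{\sum_{q'}\exp(\theta^\top x_{iq'})}.
$$

The answers are independent and follow the true parameter $\theta^*$. Let $X_i$ be the chosen feature vector. With $n=TH$, this covers both feedback models of ED-PBRL over $T$ episodes of length $H$.

### 3.2 Estimation

For $\lambda>0$, the estimator $\hat\theta$ minimizes $L(\theta)+\frac\lambda2\|\theta\|^2$, where

$$
L(\theta)=\sum_i\Big(\log\sum_q e^{\theta^\top x_{iq}}-\theta^\top X_i\Big).
$$

Differentiation gives $-\nabla L(\theta)=\sum_i(X_i-\mathbb E_\theta X_i)$ and the Fisher information $I(\theta)=\nabla^2L(\theta)=\sum_i\operatorname{Cov}_\theta(X_i)\succeq0$. Put

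$$
\Delta=\hat\theta-\theta^*,\qquad g=-\nabla L(\theta^*),\qquad F=I(\theta^*),\qquad J=I_\lambda(\theta^*)=F+\lambda\,\mathrm{Id}.
$$

The score $g$ is a sum of independent centered vectors, so

$$
\mathbb Eg=0,\qquad \mathbb E\,gg^\top=F. \tag{2}
$$

If the queries are sampled from policies and $F$ denotes the expected information, then (2) still holds, and so does Theorem 1 with the same proof.

### 3.3 Assumptions

These are Assumptions B.1 and B.2 of Schacht et al. (2025).

**Assumption 1 (Uniform local consistency).** The number $r\in[0,1)$ satisfies $\|\Delta\|_F\le r$ for every realization of the data.

**Assumption 2 (Bounded parameter).** $\lambda\|\theta^*\|^2\le1$.

Nothing is lost by taking $\lambda>0$. If $\lambda=0$ and $F$ is invertible, Assumption 1 already says that $\Delta\Delta^\top\preceq r^2F^{-1}$.

## 4 Fisher Information and Estimation Error

### 4.1 The Error Bound

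**Theorem 1 (Information controls the error).** *Under Assumptions 1 and 2, the following hold.*

*(a) If, almost surely, $I(\theta)\preceq\kappa F$ on the segment from $\theta^*$ to $\hat\theta$, then*

$$
\mathbb E\,\Delta\Delta^\top\preceq\big(1+r\max\{1,\kappa-1\}\big)^2J^{-1}.
$$

*In particular, (1) holds whenever $\kappa\le\kappa_r:=1+(1-r)^{-1}+(1-r)^{-2}$.*

*(b) With no further hypothesis,*

$$
\mathbb E\,\Delta\Delta^\top\preceq\big(1+2r\sqrt d+r^2\big)J^{-1}.
$$

Both parts come from the optimality condition for $\hat\theta$. Pairing it with a fixed vector gives (a), and pairing it with $\Delta$ gives (b). The complete proof is in App. A.1.

### 4.2 When the Original Constant Holds

If $L$ were standard self-concordant, as the original proof asserts, then for $\rho=\|\theta-\theta^*\|_F<1$ we would have

$$
(1-\rho)^2F\preceq I(\theta)\preceq(1-\rho)^{-2}F \tag{3}
$$

(Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Case (i) below therefore obtains the full original conclusion from part of that premise.

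**Corollary 2.** *Under Assumptions 1 and 2, inequality (1) holds in each of the following cases.*

*(i) The upper bound in (3) holds for $\rho\le r$.*

*(ii) $F\succ0$ and $\|x_{iq}-x_{iq'}\|_{F^{-1}}\le2$ for all $i,q,q'$.*

*(iii) $p_{iq}(\theta^*)\ge1/6$ for all $i,q$. This is automatic if $K\le4$, $\lambda\ge16$ and all $\|x_{iq}\|\le1$.*

*(iv) $d\le4$.*

The proof is in App. A.2. The fixed-vocabulary experiments of Schacht et al. use $K=4$ and unit features, and report results at $\lambda=100$. For these values, their two assumptions do imply (1).

### 4.3 A Counterexample

**Theorem 3 (The dimension is necessary).** *For every $r\in(0,1)$ and $d\ge1$, there is an instance with $2d$ fixed pairwise queries and $F\succ0$ that satisfies Assumptions 1 and 2, and a unit vector $v$, such that*

$$
\mathbb E(v^\top\Delta)^2\ge\frac{r\sqrt d}{16}\;v^\top J^{-1}v .
$$

For $r=1/2$ and $d=2^{20}$ the factor is $32$, whereas (1) allows only $16$.

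No general constant can be less than $1$, since identical options give $\Delta=-\theta^*$ and $F=0$. The best constant depending only on $r$ and $d$ thus lies between $\max\{1,r\sqrt d/16\}$ and $1+2r\sqrt d+r^2$.

The construction, in App. A.3, asks two questions about each coordinate. One is nearly a coin toss. The other has an almost certain answer, so it adds almost no information, yet that answer forces the estimate to be positive. Every coordinate then acquires a small bias of the same sign.

## 5 Guarantees for the Design Objective

The next two statements are Theorems 4.2 and 5.1 of Schacht et al. (2025), and both are correct as given there. Let $\phi:\mathcal S\to\mathbb R^d$ be the state feature map. Write $\operatorname{Cov}_q$ for covariance over a uniformly chosen $q\in\{1,\dots,K\}$.

**Theorem 4 (Truncated trajectories).** *For any states $s^q_{t,h}$, with $t\le T$, $h\le H$ and $q\le K$,*

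$$
\sum_{t,h}\operatorname{Cov}_q\Big(\sum_{j\le h}\phi(s^q_{t,j})\Big)\succeq\frac14\sum_{t,h}\operatorname{Cov}_q\big(\phi(s^q_{t,h})\big).
$$

Now let $\mathcal S$ be finite and let $\Phi$ have rows $\phi(s)^\top$. For visitation distributions $\mu=(\mu^h_q)$, put $\bar\mu^h=\frac1K\sum_q\mu_q^h$ and

$$
I_{\rm total}(\mu)=T\sum_h\Phi^\top\big(\operatorname{diag}\bar\mu^h-\bar\mu^h(\bar\mu^h)^\top\big)\Phi+\lambda\,\mathrm{Id}.
$$

**Theorem 5 (Concavity).** *If $\sigma$ is concave and Loewner-nondecreasing on positive semidefinite matrices, then $\sigma(I_{\rm total}(\mu))$ is concave in $\mu$.*

The proofs, in App. A.4, replace the original Kronecker products, eigenvalue formula and matrix expansions by one scalar observation each.

## 6 Conclusion

The optimality condition and the covariance of the score are enough to bound the error of a preference estimator by its inverse Fisher information. Under the assumptions of Schacht et al., the best constant has order $1+r\sqrt d$. An upper bound on the Hessian restores their constant $(1-r)^{-4}$. Assumption 1 remains restrictive, because it concerns every possible set of answers, and we do not claim that it holds in any particular experiment.

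## A Appendix: Proofs

### A.1 Proof of the Error Bound (Theorem 1)

**Step 1: The optimality condition.** Let $G=\int_0^1I(\theta^*+t\Delta)\,dt\succeq0$, so that $\nabla L(\hat\theta)=-g+G\Delta$. Then $\nabla L(\hat\theta)+\lambda\hat\theta=0$ reads

$$
G\Delta+\lambda\Delta=\xi,\qquad\text{where }\xi:=g-\lambda\theta^*. \tag{4}
$$

**Step 2: Part (a).** By (2) and Assumption 2,

$$
\mathbb E\,\xi\xi^\top=F+\lambda^2\theta^*\theta^{*\top}\preceq J. \tag{5}
$$

Put $m=\max\{1,\kappa-1\}$. Since $0\preceq G\preceq\kappa F$, we have $-mF\preceq F-G\preceq mF$. Hence $|w^\top(F-G)u|\le m\|w\|_F\|u\|_F$ for all $w,u$. (For singular $F$, replace $mF$ by $m(F+\delta\,\mathrm{Id})$ and let $\delta\downarrow0$.)

By (4), $J\Delta=\xi+(F-G)\Delta$. So for any fixed $w$, Assumption 1 gives

$$
|w^\top J\Delta|\le|w^\top\xi|+mr\|w\|_J .
$$

The triangle inequality in $L^2$ and (5) yield $\mathbb E(w^\top J\Delta)^2\le(1+mr)^2\|w\|_J^2$. Taking $w=J^{-1}v$ for arbitrary $v$ proves the bound. The last assertion of (a) follows from $\kappa_r\ge3$ and $1+r(\kappa_r-1)=(1-r)^{-2}$.

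**Step 3: Part (b).** By (2), $g$ lies in the range of $F$ almost surely. Thus $g=F^{1/2}z$ with $z=(F^+)^{1/2}g$, where $F^+$ is the pseudoinverse, and $\mathbb E\|z\|^2=\operatorname{rank}F\le d$. Pair (4) with $\Delta$, and use $G\succeq0$ and both assumptions:

$$
\lambda\|\Delta\|^2\le g^\top\Delta-\lambda\theta^{*\top}\Delta\le r\|z\|+\tfrac12+\tfrac\lambda2\|\Delta\|^2 .
$$

So $\lambda\|\Delta\|^2\le1+2r\|z\|$. Adding $\|\Delta\|_F^2\le r^2$ and taking expectations gives $\mathbb E\|\Delta\|_J^2\le1+2r\sqrt d+r^2$. Finally, $\Delta\Delta^\top\preceq\|\Delta\|_J^2\,J^{-1}$ by Cauchy–Schwarz. ∎

### A.2 Proof of the Sufficient Conditions (Corollary 2)

Let $\theta$ lie on the segment from $\theta^*$ to $\hat\theta$, so that $\|\theta-\theta^*\|_F\le r$. In cases (i)–(iii) we apply Theorem 1(a).

**(i)** Take $\kappa=(1-r)^{-2}\le\kappa_r$.

**(ii)** For each $i$, the numbers $(\theta-\theta^*)^\top x_{iq}$ differ by at most $2r$. Hence $p_{iq}(\theta)\le e^{2r}p_{iq}(\theta^*)$. We use the identity

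$$
\operatorname{Var}_p(y)=\min_{c\in\mathbb R}\sum_qp_q(y_q-c)^2, \tag{6}
$$

as Lee and Oh (2026) do for the same purpose. With $y_q=v^\top x_{iq}$ it gives $I(\theta)\preceq e^{2r}F$, and $e^{2r}\le(1-r)^{-2}\le\kappa_r$.

**(iii)** Fix $i$ and $v$, and let $R$ be the difference between the largest and smallest of the $y_q=v^\top x_{iq}$. Taking $c$ to be their midpoint in (6) shows that the variance is at most $R^2/4$ under any distribution. Keeping only the two extreme terms shows that it is at least $\frac16\cdot\frac{R^2}2$ under $\theta^*$. So $\kappa=3\le\kappa_r$ works.

If $\lambda\ge16$ and $\|x_{iq}\|\le1$, then $\|\theta^*\|\le1/4$, so the true logits differ by at most $1/2$. For $K\le4$ this gives $p_{iq}(\theta^*)\ge1/(1+3\sqrt e)>1/6$.

**(iv)** Use Theorem 1(b) and $1+4r+r^2\le(1-r)^{-4}$. ∎

### A.3 The Counterexample (Theorem 3)

**Step 1: The instance.** Fix $r$ and $d$. Let $\lambda=1$ and $\varepsilon=(r/\sqrt d)^{1/2}<1$. For a large number $M$, put $\tau=M^{-1/2}$ and $\theta^*=(\tau,\dots,\tau)$. All limits below are as $M\to\infty$.

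For each coordinate $j$, ask the two queries $\{\varepsilon e_j,-\varepsilon e_j\}$ and $\{Me_j,-Me_j\}$. Let $a_j,b_j\in\{\pm1\}$ be the signs chosen. The objective separates over coordinates, so $\hat\theta_j=t_{a_j,b_j}$, where $t_{a,b}$ is the zero of the strictly increasing function

$$
\psi_{a,b}(t)=t+\varepsilon\big(\tanh(\varepsilon t)-a\big)+M\big(\tanh(Mt)-b\big).
$$

The matrix $I(\theta)$ is diagonal with entries $f(\theta_j)$, where

$$
f(t)=\varepsilon^2\operatorname{sech}^2(\varepsilon t)+M^2\operatorname{sech}^2(Mt)>0 .
$$

**Step 2: The assumptions.** Assumption 2 holds once $M\ge d$. Next,

$$
\varepsilon^2-f(\tau)=\varepsilon^2\tanh^2(\varepsilon/\sqrt M)-M^2\operatorname{sech}^2\sqrt M .
$$

The first term is asymptotic to $\varepsilon^4/M$, and the second is at most $4M^2e^{-2\sqrt M}$. Thus $F\preceq\varepsilon^2\,\mathrm{Id}$ for large $M$.

For all four sign pairs,

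$$
\psi_{a,b}(\varepsilon-\tau)\ge\psi_{1,1}(\varepsilon-\tau)\longrightarrow\varepsilon\tanh(\varepsilon^2)>0 .
$$

Since $t_{-a,-b}=-t_{a,b}$, it follows that $|t_{a,b}|\le\varepsilon-\tau$ for large $M$. So every realization has $|\Delta_j|\le\varepsilon$ for all $j$, and $\|\Delta\|_F^2\le d\varepsilon^4=r^2$. This is Assumption 1.

**Step 3: The bias.** We have $\mathbb P(a_j=1)\to\frac12$ and $\mathbb P(b_j=1)=(1+e^{-2\sqrt M})^{-1}\to1$.

For large $M$, $\psi_{-1,1}(0)=\varepsilon-M<0$, so $t_{-1,1}>0$. For $t\ge0$, $\psi_{1,1}(t)\le(1+\varepsilon^2)t-\varepsilon$, so $t_{1,1}\ge\varepsilon/(1+\varepsilon^2)$. All four zeros are bounded and $\tau\to0$, hence

$$
\liminf\mathbb E\Delta_j\ge\frac{\varepsilon}{2(1+\varepsilon^2)}>\frac\varepsilon4 .
$$

Fix $M$ large enough and let $v=(1,\dots,1)/\sqrt d$. Since $J\succeq\mathrm{Id}$,

$$
\mathbb E(v^\top\Delta)^2\ge(\mathbb E\,v^\top\Delta)^2\ge\frac{d\varepsilon^2}{16}=\frac{r\sqrt d}{16}\ge\frac{r\sqrt d}{16}\,v^\top J^{-1}v.\qquad∎
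$$

**Remarks.**

- The instance fits the ED-PBRL protocol, with two deterministic policies, one episode and horizon $2d$.
- Its features can be placed in the unit ball. Replacing $(x_{iq},\theta^*,\lambda)$ by $(x_{iq}/M,\,M\theta^*,\,M^{-2})$ preserves both assumptions and the conclusion.
- For $|t|\le\varepsilon$ we have $f(t)\ge\varepsilon^2(1-\varepsilon^4)\ge(1-r)^2f(\tau)$. So the lower Hessian bound used in the original proof holds here, and assuming it would not rescue (1).

### A.4 Proofs for the Design Objective (Theorems 4 and 5)

**Proof of Theorem 4.** Fix $v$, $t$ and $q$. Let $\alpha_h$ be $v^\top\phi(s^q_{t,h})$ minus its average over the $K$ trajectories. Put $\beta_h=\alpha_1+\dots+\alpha_h$ and $\beta_0=0$. Then

$$
\sum_h\alpha_h^2=\sum_h(\beta_h-\beta_{h-1})^2\le2\sum_h(\beta_h^2+\beta_{h-1}^2)\le4\sum_h\beta_h^2 .
$$

Average over $q$ and sum over $t$. ∎

**Proof of Theorem 5.** By (6), for every $v$,

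$$
v^\top I_{\rm total}(\mu)\,v=\lambda\|v\|^2+T\sum_h\min_c\sum_s\bar\mu^h(s)\big(v^\top\phi(s)-c\big)^2 .
$$

A minimum of linear functions of $\mu$ is concave, so $I_{\rm total}$ is concave in the Loewner order. Composing with the concave nondecreasing function $\sigma$ preserves concavity. ∎
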